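\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\MP}{\mathbb P}
\newcommand{\MQ}{\mathbb Q}
\newcommand{\CF}{\mathcal F}
\newcommand{\CH}{\mathcal H}
\newcommand{\CD}{\mathcal D}
\newcommand{\md}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[TCI constants for reflected diffusions]{Transportation Cost Constants and Variances\\ for Reflected Diffusions with Monotone Drift}
\author{Claude}
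\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a diffusion with normal reflection in a convex domain, a constant nondegenerate diffusion matrix, and a locally bounded monotone drift. Pal and Sarantsev proved a Talagrand inequality for its path on $[0,T]$, in the uniform norm, with a dimension-free constant linear in $T$. We show that the best constant valid for all starting times and points is comparable to the largest variance, over the same starting data, of a unit linear functional of the position at a single time. The comparison depends only on the condition number of the diffusion matrix. The drift may depend on time, need not be a gradient, and may violate monotonicity by a small amount. As an application, ranked Brownian particles in an interval, with bounded drifts and with variances bounded above and below, satisfy the inequality uniformly in the number of particles and in $T$.
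\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $\MP$ and $\MQ$ be Borel probability measures on a Polish metric space $(E,\rho)$. Their quadratic Wasserstein distance and their relative entropy are
$$
W_2(\MP,\MQ):=\inf_\pi\Big[\iint\rho^2(x,y)\,\md\pi(x,y)\Big]^{1/2},\qquad
\CH(\MQ\mid\MP):=\int\log\frac{\md\MQ}{\md\MP}\,\md\MQ .
$$
Here $\pi$ runs over the couplings of the two measures, and the entropy is infinite unless $\MQ\ll\MP$.

\begin{defn}
We write $\MP\in T_2(C)$, and speak of a \emph{transportation cost-information (TCI) inequality}, if $W_2^2(\MP,\MQ)\le 2C\,\CH(\MQ\mid\MP)$ for all $\MQ$.
\end{defn}

This inequality was discovered by Talagrand \cite{Tal} for Gaussian measures. It implies the Poincar\'e inequality with the same constant \cite{OV}. In particular,
\begin{equation}\label{eq:var}
\MP\in T_2(C)\quad\Longrightarrow\quad \Var_\MP(f)\le C\quad\text{for every $1$-Lipschitz }f
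\end{equation}
(see also \cite{BG}). For laws of diffusions, the usual proof combines Girsanov's theorem with a synchronous coupling \cite{DGW,Ust,CG}. Wang \cite{Wang} treated manifolds with boundary. Pal and Sarantsev \cite{PS} obtained a dimension-free constant for normal reflection in an arbitrary convex domain, and Boufoussi and Mouchtabih \cite{BM} allowed a nonconstant diffusion coefficient. In these works the constant grows with the time horizon, unless the drift is strictly dissipative or the curvature is positive. For instance, \cite{PS} gives the same constant for Brownian motion reflected in a small convex body as for free Brownian motion.

In this paper we find the order of the best constant for monotone drifts. We show that \eqref{eq:var} can be reversed, with no loss in the dimension or the horizon, provided that all starting times and points are considered together. Moreover, only linear functions of the position at one time need to be tested.

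The closest earlier results that we know concern one-time laws. Monmarch\'e \cite{Mon} gives criteria for Wasserstein contraction without global dissipativity. Lu \cite{Lu} derives such contraction, for Langevin diffusions in $\R^d$, from Poincar\'e and log-Sobolev inequalities that hold uniformly over the transition laws. Those papers allow drifts much further from monotone than ours. On the other hand, we use only covariance matrices, and our conclusion is about whole paths. Bounding functional inequalities through the covariances of a family of measures is a theme of the work of Eldan \cite{Eldan} and Klartag \cite{Klartag} on log-concave measures.

The new step is the gradient estimate in Lemma~\ref{lem:gradient}. We turn it into a TCI inequality by two known tools, Kuwada's duality \cite{Kuwada} and Marton's coupling \cite{Marton,DGW}, together with the theorem of \cite{PS} on short time intervals.

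\subsection{Notation}
We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|\xi\|_2=(\E|\xi|^2)^{1/2}$. Path spaces carry the norm $\sup_t|x(t)|$. We put $F_+=\max(F,0)$. The letter $K$ denotes a sufficiently large universal constant. Throughout, $W$ is a standard Brownian motion with completed natural filtration $(\CF_t)$.

\subsection{TCI inequalities for confined particles and reflected diffusions}
We begin with an application. Take $N$ ranked competing Brownian particles, as in \cite{PS}, and place reflecting walls at $0$ and $1$. The positions $0\le Y_1\le\dots\le Y_N\le1$ then satisfy
\begin{equation}\label{eq:particles}
Y_k(t)=y_k+g_kt+\sigma_kW_k(t)+\ell_{k-1}(t)-\ell_k(t),\qquad k=1,\dots,N.
\end{equation}
Here $Y_0\equiv0$ and $Y_{N+1}\equiv1$. Each of $\ell_0,\dots,\ell_N$ is continuous, nondecreasing and starts from $0$, and $\ell_k$ grows only when $Y_k=Y_{k+1}$.

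\begin{thm}\label{thm:particles}
Suppose that $|g_k|\le\Gamma$ and $0<\sigma_-\le\sigma_k\le\sigma_+$ for all $k$. There is a constant $C=C(\Gamma,\sigma_-,\sigma_+)$ such that the law of $Y$ on $C([0,T],\R^N)$ satisfies $T_2(C)$ for every $N$, every $T$ and every deterministic initial configuration.
\end{thm}

The constant given by \cite{PS} for this system is $T\max_k\sigma_k^2$.

We now turn to the general setting. Let $d\ge1$, and let $D\subseteq\R^d$ be closed and convex, with nonempty interior. A unit vector $n$ is an \emph{inward normal} at $x\in\partial D$ if $n\cdot(z-x)\ge0$ for all $z\in D$. Fix a symmetric positive definite matrix $A$, and put
$$
\sigma:=A^{1/2},\qquad \kappa:=\|A\|\,\|A^{-1}\| .
$$

\begin{defn}
Let $g:[0,T]\times D\to\R^d$, $s\in[0,T]$ and $x\in D$. The \emph{reflected diffusion} $Z=Z^{s,x}$ is the continuous adapted $D$-valued process with
\begin{equation}\label{eq:SDE}
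Z(t)=x+\sigma\big(W(t)-W(s)\big)+\int_s^tg(r,Z(r))\,\md r+\int_s^tn(r)\,\md\ell(r),\qquad s\le t\le T .
\end{equation}
The process $\ell$ is continuous and nondecreasing. It grows only when $Z(r)\in\partial D$, and then $n(r)$ is an inward normal at $Z(r)$.
\end{defn}

\begin{asmp}\label{asmp}
The drift $g$ is Borel and bounded on bounded sets. There is an integrable function $F$ on $[0,T]$ such that
$$
(g(t,x)-g(t,y))\cdot(x-y)\le F(t)\,|x-y|^2,\qquad t\in[0,T],\quad x,y\in D .
$$
We call $g$ \emph{monotone} if one can take $F=0$.
\end{asmp}

Under this assumption \eqref{eq:SDE} has a pathwise unique strong solution \cite[Remark 1]{PS}. For Borel $g$ one obtains it from Tanaka's driftless solution \cite{Tanaka} by localization, Girsanov's theorem and the Yamada--Watanabe theorem. Comparison with the driftless solution excludes explosion.

The main theorem of \cite{PS}, whose proof also covers $d=1$, states that the law of $Z^{s,x}$ on $[s,T]$ satisfies $T_2(C)$ with
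\begin{equation}\label{eq:PS}
C=\|A\|\sup_{s\le t\le T}\int_s^t\exp\Big(2\int_r^tF(q)\,\md q\Big)\md r .
\end{equation}
This constant does not involve $x$. Accordingly, let $C_*(T)$ be the least $C$ such that the law of $Z^{s,x}$ on $[s,T]$ satisfies $T_2(C)$ for all $s$ and $x$. We compare it with
$$
v(T):=\sup\big\{\|\Cov Z^{s,x}(t)\| :\ 0\le s\le t\le T,\ x\in D\big\}.
$$
Our main result is the following.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asmp} hold. Suppose that $g$ is monotone or, more generally, that
\begin{equation}\label{eq:small}
\int_IF_+(t)\,\md t\le\frac1{K\kappa^3}\quad\text{for every interval $I\subseteq[0,T]$ of length at most }\frac{v(T)}{\|A\|}.
\end{equation}
Then
$$
v(T)\le C_*(T)\le K\kappa^4\,v(T).
$$
\end{thm}

For $A=I$ the two sides differ by a universal factor, whatever the dimension, the domain and the horizon. The upper bound comes from a criterion that involves only the \emph{mean maps} $M_{s,t}(x):=\E Z^{s,x}(t)$.

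\begin{thm}\label{thm:mean}
Let Assumption~\ref{asmp} hold and let $\tau>0$. Suppose that $M_{s,t}$ is $\frac12$-Lipschitz on $D$ whenever $\tau\le t-s\le3\tau$. Suppose also that $\int_IF_+\le1/(500\kappa)$ for every interval $I\subseteq[0,T]$ of length at most $4000\kappa\tau$. Then $C_*(T)\le K\kappa^3\|A\|\tau$.
\end{thm}

For a monotone drift that does not depend on time, we can describe the dependence on $T$ up to powers of $\kappa$. Either the constant $\|A\|T$ of \cite{PS} is optimal within a factor $4\kappa$ for all $T$, or $C_*(T)$ is bounded.

\begin{cor}\label{cor:dichotomy}
Let $g$ be as in Assumption~\ref{asmp}, monotone and independent of $t$. With $\inf\varnothing=\infty$, put
$$
t_*:=\inf\Big\{t>0:\ \sup_{x\in D}\|\Cov Z^{0,x}(t)\|\le\frac{\|A\|t}{4\kappa}\Big\}.
$$
Then for every $T>0$,
$$
\frac{\|A\|}{4\kappa}\min(T,t_*)\le C_*(T)\le K\kappa^3\|A\|\min(T,t_*).
$$
\end{cor}

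\begin{cor}\label{cor:bounds}
Let Assumption~\ref{asmp} hold.

\noindent{\rm(a)} If $D$ has finite diameter $\Delta$ and $F\le\|A\|/(K\kappa^3\Delta^2)$, then $C_*(T)\le K\kappa^4\Delta^2$.

\noindent{\rm(b)} Let $g$ be monotone and $\tau>0$. Suppose that the laws of $Z^{s,x}(s+\tau)$ and $Z^{s,y}(s+\tau)$ are within total variation distance $\frac12$, for all $x,y\in D$ and $0\le s\le T-\tau$. Then $C_*(T)\le K\kappa^4\|A\|\tau$.
\end{cor}

Neither bound grows with $T$. In case (a), with a positive constant $F$, the constant \eqref{eq:PS} grows exponentially.

\begin{rmk}
Two features of Theorem~\ref{thm:main} cannot be removed. Both examples use the fact that $T_2(C)$ is preserved by weak limits \cite[Lemma 2.2]{DGW}.

First, one must take the supremum over starting points. Let $D=[0,\infty)$, $A=1$ and $g=-1$. The variance of $Z^{0,0}(t)$ is bounded in $t$. But its law tends to an exponential law, which satisfies no $T_2$ inequality.

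Second, some restriction like \eqref{eq:small} is needed. Let $D=[-1,1]$, $A=1$ and $g(x)=\alpha x$, so that $v(T)\le1$. The limiting density is proportional to $e^{\alpha x^2}$, and its Poincar\'e constant tends to infinity with $\alpha$. Hence so does $\sup_TC_*(T)$.

We do not know whether the dependence on $\kappa$ is necessary.
\end{rmk}

\section{Proofs}

By a linear change of time we assume that $\|A\|=1$. Thus $\|\sigma\|=1$ and $\|\sigma^{-1}\|^2=\kappa$.

Suppose that $Z'$ solves \eqref{eq:SDE}, and that $Z$ solves it with the same $W$ and an additional drift $h$. By convexity, the reflection terms can only decrease $|Z-Z'|$. As in \cite{PS}, this gives
\begin{equation}\label{eq:basic}
|Z(t)-Z'(t)|\le\exp\Big(\int_s^tF_+\Big)\Big(|Z(s)-Z'(s)|+\int_s^t|h(r)|\,\md r\Big).
\end{equation}
Therefore $x\mapsto Z^{s,x}(t)$ has a Lipschitz version $\Phi_{s,t}:D\to D$, obtained by extension from a countable dense set. It depends only on the increments of $W$ on $[s,t]$. By uniqueness, $\Phi_{s,t'}=\Phi_{t,t'}\circ\Phi_{s,t}$ a.s.\ for $s\le t\le t'$.

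The next five lemmas concern one subinterval of $[0,T]$. After shifting time, we write it as $[0,S]$. Fix $x\in D$ and put
$$
Z(t):=\Phi_{0,t}(x),\qquad \Lambda:=\exp\Big(\int_0^SF_+\Big).
$$
Call $s\in(0,S)$ \emph{regular} if $Z(s)$ has a density. For regular $s$ and $t\ge s$, the map $\Phi_{s,t}$ is a.s.\ differentiable at $Z(s)$, by Rademacher's theorem and independence. Denote its Jacobian matrix there by $J_{s,t}$. For regular $s\le t$ and for $t'\ge t$ we have
\begin{equation}\label{eq:J}
\|J_{s,t}\|\le\Lambda,\qquad J_{s,t'}=J_{t,t'}J_{s,t},\qquad \E[J_{s,t}\mid\CF_s]=\nabla M_{s,t}(Z(s)).
\end{equation}
The last identity follows by dominated convergence.

Let $\CD_s$ be the Malliavin derivative, with domain $\mathbb D^{1,2}$; see \cite{Nualart}. The first lemma is classical for smooth coefficients. We prove it because neither $g$ nor $\partial D$ is smooth here.

\begin{lemma}\label{lem:malliavin}
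Almost every $t\in(0,S)$ is regular. For each $t'\le S$ we have $Z(t')\in\mathbb D^{1,2}$, and $\CD_tZ(t')=J_{t,t'}\sigma$ a.s.\ for almost every $t<t'$.
\end{lemma}

\begin{proof}
The process $k:=Z-x-\sigma W$ has bounded variation. By Fubini's theorem, almost every $t$ has the property that $k$ is a.s.\ differentiable at $t$. Fix such a $t$.

On the event $\{Z(t)\in\partial D\}$, choose an $\CF_t$-measurable inward normal $n$. Then $n\cdot(Z(t+\eps)-Z(t))\ge0$, so
$$
n\cdot\sigma(W(t+\eps)-W(t))\ge-O(\eps)\quad\text{as }\eps\downarrow0 .
$$
This has probability zero. Hence $Z(t)$ is a.s.\ an interior point. Consequently there are, a.s., a rational $q<t$ and a closed rational ball $B$ in the interior of $D$ with $Z([q,t])\subseteq B$. On this event,
$$
Z(t)=Z(q)+\sigma(W(t)-W(q))+\int_q^t1_B(Z(r))\,g(r,Z(r))\,\md r .
$$
The right side has a density, by Girsanov's theorem. So $t$ is regular.

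Shifting $W$ by $\int_0^\cdot h$ adds the drift $\sigma h$. By \eqref{eq:basic}, $Z(t')$ is therefore Lipschitz along Cameron--Martin directions. By Rademacher's theorem on Wiener space \cite{ES}, it belongs to $\mathbb D^{1,2}$. Write $\CD_sZ(t')=U_{s,t'}\sigma$. Then \eqref{eq:basic} gives $\|U_{s,t'}\|\le\exp(\int_s^{t'}F_+)$. A shift with $h$ supported in $[0,t]$ does not change $\Phi_{t,t'}$. So for $t<t'$ the chain rule gives
\begin{equation}\label{eq:U}
U_{s,t'}=J_{t,t'}U_{s,t}\quad\text{for almost every }s<t .
\end{equation}

We claim that $\bar U_\eps:=\eps^{-1}\int_{t-\eps}^tU_{s,t}\,\md s$ tends to the identity matrix $I$ in $L^2$. Put
$$
N_\eps:=\eps^{-1/2}(W(t)-W(t-\eps)),\qquad \zeta_\eps:=\eps^{-1/2}(k(t)-k(t-\eps)).
$$
Gaussian integration by parts yields
$$
\E[\bar U_\eps]\,\sigma=\eps^{-1/2}\,\E[Z(t)N_\eps^\top]=\sigma+\E[\zeta_\eps N_\eps^\top].
$$
Let $\zeta'_\eps$ be obtained from $\zeta_\eps$ by resampling the increments of $W$ on $[t-\eps,t]$. Then $\E[\zeta'_\eps N_\eps^\top]=0$. Since $\zeta_\eps\to0$ a.s., we have $\zeta_\eps-\zeta'_\eps\to0$ in probability. This difference is also bounded in $L^2$, by the Gaussian Poincar\'e inequality given $\CF_{t-\eps}$, because $\CD_s\zeta_\eps=\eps^{-1/2}(U_{s,t}-I)\sigma$ for $s\in(t-\eps,t)$. Thus $(\zeta_\eps-\zeta_\eps')N_\eps^\top$ is bounded in $L^{4/3}$ and tends to $0$ in probability. It follows that $\E\bar U_\eps\to I$. As $\|\bar U_\eps\|\le1+o(1)$, in the Hilbert--Schmidt norm we get
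$$
\E\|\bar U_\eps-I\|_{\rm HS}^2\le2d+o(1)-2\Tr\E\bar U_\eps\to0 .
$$

Finally, almost every $t$ is a Lebesgue point of the $L^2$-valued function $s\mapsto U_{s,t'}$. Averaging \eqref{eq:U} over $s\in[t-\eps,t]$ and letting $\eps\to0$ gives $U_{t,t'}=J_{t,t'}$.
\end{proof}

The second lemma is a form of a familiar fact: near equality in the Gaussian Poincar\'e inequality forces a functional to be nearly linear.

\begin{lemma}\label{lem:chaos}
Let $s<t$, let $G\in\mathbb D^{1,2}$ be $\CF_t$-measurable, and put $\gamma_q:=\E[\CD_qG\mid\CF_q]$. Then
$$
\int_s^t\big\|\gamma_q-\E[\gamma_q\mid\CF_s]\big\|_2^2\,\md q\le\int_s^t\|\CD_qG-\gamma_q\|_2^2\,\md q .
$$
\end{lemma}

\begin{proof}
Expand $G=\sum_{j\ge0}G_j$ in the Wiener chaos of the increments of $W$ on $[s,t]$, with $\CF_s$-measurable kernels. The integrals over $[s,t]$ of $\|\CD_qG\|_2^2$, $\|\gamma_q\|_2^2$ and $\|\E[\gamma_q\mid\CF_s]\|_2^2$ are, respectively,
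$$
\sum_{j\ge1}j\|G_j\|_2^2,\qquad\sum_{j\ge1}\|G_j\|_2^2,\qquad\|G_1\|_2^2 .
$$
By orthogonality, the claim reads $\sum_{j\ge2}\|G_j\|_2^2\le\sum_{j\ge2}(j-1)\|G_j\|_2^2$.
\end{proof}

Now fix times $0<t_1<\dots<t_m=S$. Let $\MP_x$ be the law of $(Z(t_1),\dots,Z(t_m))$ on $(\R^d)^m$. Take a smooth function $f$ on this space with bounded first and second derivatives, and put
$$
G:=f(Z(t_1),\dots,Z(t_m)),\qquad \Psi(x):=\MP_x(f)=\E G .
$$
Below, the partial gradients $\nabla_if$ are evaluated at $(Z(t_1),\dots,Z(t_m))$. We treat the last one separately from the others:
$$
a:=\|\nabla_mf\|_2,\qquad b:=\Big\|\sum_{i<m}|\nabla_if|\Big\|_2 .
$$
For regular $s$, define
$$
\xi_s:=\sum_{i:\,t_i>s}J_{s,t_i}^\top\nabla_if,\qquad u_s:=\E[\xi_s\mid\CF_s],\qquad y(s):=\|u_s\|_2 .
$$
Lemma~\ref{lem:malliavin} gives $\CD_sG=\sigma\xi_s$ for almost every $s$. For regular $s<t$, split the sum at $t$ and use \eqref{eq:J}:
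\begin{equation}\label{eq:split}
\E[\xi_s\mid\CF_t]=J_{s,t}^\top u_t+\beta_{s,t},\qquad\|\beta_{s,t}\|_2\le\Lambda b .
\end{equation}
In particular,
\begin{equation}\label{eq:y}
y(s)\le\Lambda(y(t)+b),\qquad y(s)\le\Lambda(a+b).
\end{equation}

Let $|\nabla\Psi|(x)$ be the upper limit of $|\Psi(x')-\Psi(x)|/|x'-x|$ as $x'\to x$ in $D$. For every regular $s$,
\begin{equation}\label{eq:slope}
|\nabla\Psi|(x)\le\Lambda(y(s)+b).
\end{equation}
To see this, put $\eps=|x'-x|$ and $\delta_t=\Phi_{0,t}(x')-\Phi_{0,t}(x)$, so that $|\delta_t|\le\Lambda\eps$. For $t_i>s$, the quotient $(\delta_{t_i}-J_{s,t_i}\delta_s)/\eps$ is bounded and tends to $0$ a.s. Hence
$$
\Psi(x')-\Psi(x)=\E[u_s\cdot\delta_s]+\E\sum_{i:\,t_i\le s}\nabla_if\cdot\delta_{t_i}+o(\eps),
$$
and \eqref{eq:slope} follows.

A first consequence is the reverse Poincar\'e inequality for linear functions; compare \cite[Section 4.7]{BGL}.

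\begin{lemma}\label{lem:reverse}
If $\|\Cov\Phi_{0,S}(x)\|\le w$ for all $x\in D$, then $M_{0,S}$ is Lipschitz with constant $\Lambda\sqrt{\kappa w/S}$.
\end{lemma}

\begin{proof}
Take $m=1$ and $f(z)=e\cdot z$ with $|e|=1$. Then $b=0$. By the Clark--Ocone formula and \eqref{eq:slope},
$$
w\ge\Var G=\int_0^S\|\sigma u_s\|_2^2\,\md s\ge\frac{S}{\kappa\Lambda^2}\,|\nabla\Psi|(x)^2 .
$$
Here $\Psi=e\cdot M_{0,S}$ is Lipschitz. Integrate the bound along segments of $D$.
\end{proof}

We come to the main estimate. The idea is as follows. If $y$ is almost constant over some time window, then Lemma~\ref{lem:chaos} shows that $u$ is almost determined at the start of the window. In that case only the \emph{mean} of the Jacobian acts on $u$, and the mean is a strict contraction. So $y$ must in fact drop by a fixed fraction. Put
$$
n_0:=\lceil500\kappa\rceil,\qquad L:=(3n_0+1)\tau\le2000\kappa\tau,\qquad K_1:=10^6\kappa^2 .
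$$

\begin{lemma}\label{lem:gradient}
Assume the hypotheses of Theorem~\ref{thm:mean}, and let $L\le S\le2L$. Then for every $x\in D$,
$$
|\nabla\Psi|(x)^2\le\tfrac14a^2+K_1b^2 .
$$
\end{lemma}

\begin{proof}
The hypothesis on $F$ gives $\Lambda^2\le1+1/(200\kappa)$. Let $s$ and $t$ be regular, with $2\tau<t-s<3\tau$. We first prove that
\begin{equation}\label{eq:step}
y(s)\le\theta\,y(t)+3b,\qquad\theta:=1-\frac1{200\kappa}.
\end{equation}
Put
$$
y_-:=\Lambda^{-1}y(s)-b,\qquad y_+:=\Lambda(y(t)+b).
$$
If $y_-\le0$, then \eqref{eq:step} is clear, so assume $y_->0$. By \eqref{eq:split} and \eqref{eq:y}, every regular $q\in(s,t)$ satisfies
$$
y_-\le y(q)\le\big\|\E[\xi_q\mid\CF_t]\big\|_2\le y_+ .
$$
Since $u_q$ is a conditional expectation of $\E[\xi_q\mid\CF_t]$, it follows that
$$
\big\|\E[\xi_q\mid\CF_t]-u_q\big\|_2^2\le y_+^2-y_-^2 .
$$

Apply Lemma~\ref{lem:chaos} to $\E[G\mid\CF_t]$. Its derivative at $q<t$ is $\sigma\E[\xi_q\mid\CF_t]$, and $\gamma_q=\sigma u_q$. Writing $\tilde u_q:=u_q-\E[u_q\mid\CF_s]$, we obtain
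$$
\int_s^t\|\tilde u_q\|_2^2\,\md q\le3\tau\kappa\,(y_+^2-y_-^2).
$$
The interval $(s+\tau,t)$ is longer than $\tau$. So it contains a regular $q$ with
$$
\|\tilde u_q\|_2^2\le3\kappa\,(y_+^2-y_-^2).
$$

For this $q$, equations \eqref{eq:split} and \eqref{eq:J} give
$$
u_s=\nabla M_{s,q}(Z(s))^\top\,\E[u_q\mid\CF_s]+\E\big[J_{s,q}^\top\tilde u_q+\beta_{s,q}\mid\CF_s\big].
$$
As $\tau\le q-s\le3\tau$, we have $\|\nabla M_{s,q}\|\le\frac12$. Hence $y(s)\le\frac12y(q)+\Lambda\|\tilde u_q\|_2+\Lambda b$, and therefore
$$
y_-\le\tfrac12y_++\sqrt{3\kappa\,(y_+^2-y_-^2)} .
$$
If $y_-\ge\frac34y_+$, this forces $y_+^2-y_-^2\ge y_+^2/(48\kappa)$. So in either case $y_-\le(1-\frac1{96\kappa})y_+$. Since $\Lambda^2(1-\frac1{96\kappa})\le\theta$, we conclude that
$$
y(s)=\Lambda(y_-+b)\le\theta(y(t)+b)+\Lambda b,
$$
which proves \eqref{eq:step}.

Now choose regular times $s_0<\dots<s_{n_0}$ with $s_0<\tau$ and with all gaps in $(2\tau,3\tau)$. They lie in $(0,S)$, by the choice of $L$. Iterate \eqref{eq:step}, and bound $y(s_{n_0})$ by \eqref{eq:y}:
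$$
y(s_0)\le\theta^{n_0}\Lambda(a+b)+600\kappa b .
$$
Here $\theta^{n_0}\le e^{-5/2}$. By \eqref{eq:slope}, $|\nabla\Psi|(x)\le a/10+700\kappa b$. Squaring completes the proof.
\end{proof}

On $(\R^d)^m$ consider the following norm and its dual:
$$
\|z\|_\circ^2:=K_1^{-1}\max_{i<m}|z_i|^2+4|z_m|^2,\qquad
\|p\|_*^2:=K_1\Big(\sum_{i<m}|p_i|\Big)^2+\tfrac14|p_m|^2 .
$$
Let $W_\circ$ be the quadratic Wasserstein distance for $\|\cdot\|_\circ$. Lemma~\ref{lem:gradient} says that $|\nabla\Psi|(x)^2\le\MP_x(\|\nabla f\|_*^2)$. The next lemma is Kuwada's duality argument \cite{Kuwada}, applied to the kernel $x\mapsto\MP_x$.

\begin{lemma}\label{lem:dual}
Under the hypotheses of Lemma~\ref{lem:gradient}, $W_\circ(\MP_x,\MP_{x'})\le|x-x'|$ for all $x,x'\in D$.
\end{lemma}

\begin{proof}
Let $\varphi_0$ be bounded and Lipschitz on $(\R^d)^m$, and put
$$
\varphi_r(z):=\inf_{z'}\Big\{\varphi_0(z')+\frac{\|z-z'\|_\circ^2}{2r}\Big\},\qquad r>0 .
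$$
This function is Lipschitz in $(r,z)$, and $\partial_r\varphi_r=-\frac12\|\nabla\varphi_r\|_*^2$ almost everywhere \cite[Section 3.3]{Evans}. Let $f_r$ be the convolution of $\varphi_r$ with a smooth compactly supported probability density. Then $\nabla f_r(z)$ is bounded and Lipschitz in $(r,z)$. By Jensen's inequality,
$$
f_{r+\eps}-f_r\le-\frac12\int_r^{r+\eps}\|\nabla f_q\|_*^2\,\md q\quad\text{everywhere}.
$$

Put $x_r:=(1-r)x'+rx\in D$, $H(r):=\MP_{x_r}(f_r)$ and $R(r)^2:=\MP_{x_r}(\|\nabla f_r\|_*^2)$. The function $H$ is Lipschitz, and
$$
H(r+\eps)-H(r)=\MP_{x_{r+\eps}}(f_{r+\eps}-f_r)+\big(\MP_{x_{r+\eps}}(f_r)-\MP_{x_r}(f_r)\big).
$$
The first term is at most $-\frac12\eps R(r)^2+o(\eps)$. By Lemma~\ref{lem:gradient}, the second is at most $\eps|x-x'|R(r)+o(\eps)$. Thus $H'\le\frac12|x-x'|^2$ almost everywhere. Integrating over $[0,1]$ and removing the convolution, we get
$$
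\MP_x(\varphi_1)-\MP_{x'}(\varphi_0)\le\tfrac12|x-x'|^2 .
$$
By Kantorovich duality, the supremum of the left side over $\varphi_0$ is $\frac12W_\circ^2(\MP_x,\MP_{x'})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Fix a starting time, which we may call $0$, and a starting point $x$. By \eqref{eq:PS}, on any interval of length at most $2L$ and from any starting point, the law of the path satisfies $T_2(5L/2)$. This settles the case $T<L$.

Otherwise, split $[0,T]$ into $n$ consecutive blocks with lengths in $[L,2L]$. Choose a finite set of times in $(0,T]$ that contains the right endpoint of each block, and let $\MP$ be the law of $Z^{0,x}$ at these times. Write $\MP^j_z$ for the law of the coordinates in the $j$th block (left endpoint excluded), when the process starts from $z$ at the left endpoint.

Take $\MQ$ with $\CH(\MQ\mid\MP)<\infty$. We construct $X\sim\MQ$ and $X'\sim\MP$ block by block, following Marton \cite{Marton}; see also \cite{DGW}. Let $X^j$ and $X'^j$ be their $j$th blocks, with last coordinates $x_j$ and $x'_j$, and put $x_0=x'_0=x$. Let $\MQ^j$ be the conditional law under $\MQ$ of $X^j$ given $X^1,\dots,X^{j-1}$. Given the first $j-1$ blocks of both processes, draw $(X^j,X'^j)$ from a $W_\circ$-optimal coupling of $\MQ^j$ and $\MP^j_{x'_{j-1}}$. Such couplings can be chosen measurably \cite[Corollary 5.22]{Villani}.

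Put $h_j:=\CH(\MQ^j\mid\MP^j_{x_{j-1}})$. The chain rule for entropy gives $\sum_j\E h_j=\CH(\MQ\mid\MP)$. Since $\|z\|_\circ^2\le5\max_i|z_i|^2$, the inequality on one block yields
$$
W_\circ^2(\MQ^j,\MP^j_{x_{j-1}})\le25Lh_j .
$$
Let $c_j:=\E\|X^j-X'^j\|_\circ^2$ and $c_0:=0$. By the triangle inequality and Lemma~\ref{lem:dual},
$$
c_j\le2\,\E|x_{j-1}-x'_{j-1}|^2+50L\,\E h_j\le\tfrac12c_{j-1}+50L\,\E h_j .
$$
Summing over $j$, we obtain $\sum_jc_j\le100L\,\CH(\MQ\mid\MP)$. Also $\max_i|z_i|^2\le K_1\|z\|_\circ^2$. Hence
$$
\E\max_t|X(t)-X'(t)|^2\le100K_1L\,\CH(\MQ\mid\MP).
$$

So $\MP\in T_2(50K_1L)$ for the maximum norm, whichever finite set of times was chosen. Piecewise linear interpolation is $1$-Lipschitz into $C([0,T],\R^d)$, and the interpolated paths converge uniformly to $Z^{0,x}$ as the mesh tends to $0$. The inequality is preserved by $1$-Lipschitz maps and by weak limits \cite[Lemmas 2.1 and 2.2]{DGW}. Therefore $C_*(T)\le50K_1L\le K\kappa^3\tau$.
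\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, apply \eqref{eq:var} to the $1$-Lipschitz functionals $z\mapsto e\cdot z(t)$ with $|e|=1$. Together with \eqref{eq:PS}, this also shows that $v(T)$ is finite. It is positive by Lemma~\ref{lem:malliavin}.

For the upper bound, put $\tau:=8\kappa v(T)$. An interval of length $4000\kappa\tau$ is covered by at most $32001\kappa^2$ intervals of length $v(T)$. So if $K$ is large enough, \eqref{eq:small} implies the hypothesis on $F$ in Theorem~\ref{thm:mean}. Let $\tau\le t-s\le3\tau$, and apply Lemma~\ref{lem:reverse} on $[s,t]$, where $\Lambda^2\le2$. The Lipschitz constant of $M_{s,t}$ is at most $\sqrt{2\kappa v(T)/\tau}=\frac12$. Theorem~\ref{thm:mean} now gives $C_*(T)\le K\kappa^4v(T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $0<t<\min(T,t_*)$, then $C_*(T)\ge v(T)>t/(4\kappa)$. This proves the lower bound.

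By \eqref{eq:PS}, $C_*(T)\le T$. Now let $\tau$ belong to the set that defines $t_*$. Lemma~\ref{lem:reverse}, with $\Lambda=1$, shows that $M_{0,\tau}$ is $\frac12$-Lipschitz. For $t\ge\tau$ we have $M_{0,t}(x)=\E M_{0,\tau}(\Phi_{0,t-\tau}(x))$, and $\Phi_{0,t-\tau}$ is $1$-Lipschitz. So $M_{0,t}$ is $\frac12$-Lipschitz as well. Apply Theorem~\ref{thm:mean} and take the infimum over $\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounds}]
(a) Here $v(T)\le\Delta^2/4$, so \eqref{eq:small} holds and Theorem~\ref{thm:main} applies.

(b) Fix a unit vector $e$. By \eqref{eq:PS} and \eqref{eq:var}, $\Var(e\cdot Z^{s,x}(t))\le\tau$ whenever $t-s\le\tau$. Suppose that $e\cdot M_{s,s+\tau}(x)$ and $e\cdot M_{s,s+\tau}(y)$ differ by $2r>0$. By Chebyshev's inequality, the total variation distance between the two laws is at least $1-2\tau/r^2$. Hence $r^2\le4\tau$. So the function $e\cdot M_{s,s+\tau}$ has oscillation at most $4\sqrt\tau$, and variance at most $4\tau$ under any law.

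For $t-s>\tau$, condition on $\CF_{t-\tau}$ to get $\Var(e\cdot Z^{s,x}(t))\le\tau+4\tau$. Thus $v(T)\le5\tau$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
We return to the original time scale. Equation \eqref{eq:particles} describes normal reflection in $D=\{0\le y_1\le\dots\le y_N\le1\}$, with a constant drift and $A=\operatorname{diag}(\sigma_k^2)$. Thus $F=0$, $\|A\|\le\sigma_+^2$ and $\kappa\le\sigma_+^2/\sigma_-^2$. By Theorem~\ref{thm:mean}, it suffices to find $\tau=\tau(\Gamma,\sigma_-)$ such that $M_{0,t}$ is $\frac12$-Lipschitz for all $t\ge\tau$.

Let $Y$ and $Y'$ be two solutions with the same $W$. Put $\delta_k:=Y_k-Y'_k$, so that $\delta_0=\delta_{N+1}=0$. For a convex $C^1$ function $\chi$ with $\chi'(0)=0$,
$$
\md\sum_{k=1}^N\chi(\delta_k)=\sum_{k=0}^N\big(\chi'(\delta_{k+1})-\chi'(\delta_k)\big)(\md\ell_k-\md\ell'_k)\le0 .
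$$
Indeed, $\delta_{k+1}\le\delta_k$ when $\ell_k$ grows, and $\delta_{k+1}\ge\delta_k$ when $\ell'_k$ grows. Taking $\chi(z)=\min(z,0)^2$ shows that the flow preserves the coordinatewise order. Taking $\chi(z)=|z|^p$, with $p\downarrow1$ and $p\to\infty$, shows that $\sum_k|\delta_k|$ and $\max_k|\delta_k|$ are nonincreasing. Therefore, at every interior point where it exists, the matrix $\nabla M_{0,t}$ has nonnegative entries and row sums at most $1$.

To bound the column sums, put $\lambda:=2(\Gamma+1)/\sigma_-^2$ and
$$
\psi(z):=\lambda^{-1}\big[\cosh(\lambda/2)-\cosh(\lambda(z-\tfrac12))\big],\qquad0\le z\le1 .
$$
Then $\psi\ge0$, $\psi(0)=\psi(1)=0$, and $\frac12\sigma_k^2\psi''+g_k\psi'\le-1$ for all $k$. Suppose that $Y(0)\ge Y'(0)$, and apply It\^o's formula to
$$
V:=\sum_{k=1}^N\int_{Y'_k}^{Y_k}\psi(z)\,\md z\ge0 .
$$
The reflection terms of $Y$ add up to $\sum_{k=0}^N(\psi(Y_{k+1})-\psi(Y_k))\,\md\ell_k=0$, and the same holds for $Y'$. The drift of $V$ is
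$$
\sum_{k=1}^N\int_{Y'_k}^{Y_k}\big(\tfrac12\sigma_k^2\psi''+g_k\psi'\big)\,\md z\le-\sum_{k=1}^N\delta_k .
$$
Since $\sum_k\delta_k$ is nonincreasing, we get
$$
t\,\E\sum_k\delta_k(t)\le V(0)\le\max\psi\cdot\sum_k\delta_k(0).
$$
So the column sums of $\nabla M_{0,t}$ are at most $t^{-1}\max\psi$. The squared operator norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Hence $\|\nabla M_{0,t}\|^2\le t^{-1}\max\psi$ almost everywhere, and we may take $\tau=4\max\psi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BG} S. Bobkov, F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163 (1999).

\bibitem{BM} B. Boufoussi, S. Mouchtabih. A note on Harnack and transportation inequalities for stochastic differential equations with reflections. arXiv:1905.01083.

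\bibitem{CG} P. Cattiaux, A. Guillin. Semi log-concave Markov diffusions. arXiv:1303.6884.

\bibitem{DGW} H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32 (2004).

\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{ES} O. Enchev, D. Stroock. Rademacher's theorem for Wiener functionals. \emph{Ann. Probab.} 21 (1993).

\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, 2010.

\bibitem{Klartag} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.} (2023).

\bibitem{Kuwada} K. Kuwada. Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.} 258 (2010).

\bibitem{Lu} Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

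\bibitem{Marton} K. Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{Mon} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.

\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.

\bibitem{OV} F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).

\bibitem{PS} S. Pal, A. Sarantsev. A note on transportation cost inequalities for diffusions with reflections. arXiv:1808.02164.

\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6 (1996).

\bibitem{Tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9 (1979).

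\bibitem{Ust} A. S. \"Ust\"unel. Transportation cost inequalities for diffusions under uniform distance. arXiv:1009.5251.

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{Wang} F.-Y. Wang. Transportation-cost inequalities on path space over manifolds with boundary. arXiv:0908.2891.

\end{thebibliography}

\end{document}
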